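\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort]{cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\trace}{trace}
\newcommand{\srd}{\mathrm{SRD}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\sloppy

\title{A Short Proof of the Limit--Infimum Interchange in the Gaussian Sequential Rate-Distortion Problem}
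\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Stavrou, Tanaka and Tatikonda that the limit and the infimum defining the asymptotic sequential rate-distortion (SRD) function of a vector Gauss-Markov source can be interchanged. One noisy observation of the state restarts the source from its initial distribution, at an information cost that is bounded independently of the horizon. The finite-horizon optimal costs are therefore subadditive up to a constant, and the theorem follows by concatenating policies. The argument needs no description of the optimal policies, and it covers singular and non-Gaussian process noise. We also derive the semidefinite representation of the SRD function directly.
\end{abstract}

\begin{IEEEkeywords}
Sequential rate-distortion function, Gauss-Markov process, subadditivity, dither, semidefinite programming.
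\end{IEEEkeywords}

\section{Introduction}\label{sec:introduction}

The sequential rate-distortion (SRD) function \cite{gorbunov,tatikonda} is the least mutual information between a source and a causal reconstruction of prescribed accuracy. It bounds from below the rates of zero-delay codes and of communication links in feedback loops.

Over an infinite horizon it has two natural definitions. One can optimize over each finite horizon and then pass to the limit, or one can optimize the long-run rate of a single policy that never stops. Stavrou, Tanaka and Tatikonda \cite[Theorem 1]{stt} proved that the two agree for time-invariant vector Gauss-Markov sources, stable or not, under a per-letter mean-squared error (MSE) constraint. Their proof identifies each quantity with the value of the same semidefinite program (SDP). This note proves the equality without evaluating either side.

\subsection{Related Literature}

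Tatikonda {\it et al.} \cite{tatikonda} showed that linear Gaussian policies are optimal over a finite horizon. Tanaka {\it et al.} \cite{tkpm} turned the finite-horizon problem into an SDP, and the stationary SDP appears in \cite{tkpm,tanaka}. The proof in \cite{stt} builds on these results. Later infinite-horizon results for control with side information, by Sabag {\it et al.} \cite{sabag} and Li {\it et al.} \cite{ltk}, also pass through linear policies and convex programs for the error covariances.

For stationary sources, both orders of limit and infimum already appear in the work of Gorbunov and Pinsker \cite{gorbunov}. Concatenation and subadditivity are familiar tools in that setting; see \cite{skc}, and see Derpich {\it et al.} \cite{derpich} for a critical account and for sufficient conditions for the interchange. These tools do not apply as they stand to the present source, whose blocks have different distributions and may have exponentially growing variances.

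The closest precedent for our construction is due to Sahai and Mitter \cite[Section III]{sahai}, who built on Berger's code for the Wiener process \cite{berger}. To encode a scalar unstable source with delay, they subtract the effect of dithered, quantized ``checkpoints,'' so that successive blocks become copies of one finite-horizon problem. We borrow this idea. In \cite{sahai} the checkpoints have a non-vanishing rate, which is recovered by using the checkpoint at the end of a block as side information for that block. That step is not causal. We instead condition each checkpoint on the reconstruction that precedes it, which preserves causality and bounds the cost of a checkpoint by a constant.

\subsection{Contributions}

Our main contribution is a self-contained proof of \cite[Theorem 1]{stt} from one lemma, which rests on a three-term chain rule for mutual information. The proof also shows that the limit exists and that the infinite-horizon infimum is attained.

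In \cite{stt}, the theorem is combined with a formula quoted from \cite{tkpm} to express the SRD function as an SDP. We add a direct proof of that expression, so that it too is obtained without the earlier structural results. The proof of the theorem does not use this part.

Section~\ref{sec:problem} defines the problem. Section~\ref{sec:prior} describes the earlier proof and lists the textbook facts that we need. The results are stated in Section~\ref{sec:main}, Section~\ref{sec:conclusions} concludes, and the appendices contain the proofs.

\paragraph*{\bf Notation} Random variables are set in boldface. We write $\bx^t=(\bx_0,\ldots,\bx_t)$, and $\bx$ stands for the whole sequence. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\succeq$ is the semidefinite order. Mutual information $I$ and differential entropy $h$ are measured in nats. All functions and kernels are Borel measurable.

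\section{Problem Formulation}\label{sec:problem}

The source is the $\mathbb{R}^p$-valued process
\begin{equation}\label{eq:source}
\bx_{t+1}=A\bx_t+\bw_t,\quad t=0,1,\ldots,
\end{equation}
where $A\in\mathbb{R}^{p\times p}$ is arbitrary and $\bx_0,\bw_0,\bw_1,\ldots$ are independent. We assume $\bx_0\sim\cN(0,\Sigma_{\bx_0})$ with $\Sigma_{\bx_0}\succ0$, and $\bw_t\sim\cN(0,\Sigma_{\bw})$ with $\Sigma_{\bw}\succeq0$. A distortion level $D>0$ is fixed throughout.\footnote{If $D=0$, then $\by_0=\bx_0$ and all the rates defined below are infinite.}

A \emph{policy} of length $N\in\{1,2,\ldots,\infty\}$ is a sequence of kernels $\mathbf{P}(dy_t|y^{t-1},x^t)$, $0\le t<N$, which generate the reconstructions $\by_t\in\mathbb{R}^p$. It is \emph{feasible} if
\begin{equation}\label{eq:distortion}
\E\|\bx_t-\by_t\|^2\le D,\quad 0\le t<N.
\end{equation}

A policy can equivalently be specified in the form
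\begin{equation}\label{eq:seed}
\by_t=g_t(\bx^t,\br),
\end{equation}
where the \emph{seed} $\br$ is independent of $\bx$. Indeed, every kernel can be simulated by a function of its arguments and a fresh uniform variable \cite[Lemma 3.22]{kallenberg}. Conversely, under \eqref{eq:seed} the noise $\bw_t$ is independent of $(\bx^t,\by^t)$. Factoring the joint law in the order $\bx_0,\by_0,\bx_1,\by_1,\ldots$ then gives the transitions of \eqref{eq:source}, alternating with the kernels of a policy.

It follows from \eqref{eq:seed} that
\begin{equation}\label{eq:causal}
I(\bx^t;\by^t)=I(\bx;\by^t).
\end{equation}
In particular, this quantity is nondecreasing in $t$.

\subsection{Finite-Time SRD Function}

The \emph{cost} of a policy $\gamma$ of finite length $N$ is $J(\gamma)\triangleq I(\bx^{N-1};\by^{N-1})$. Let $F_N$ be the infimum of $J(\gamma)$ over the feasible policies of length $N$. The finite-time SRD function is
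\begin{equation}
R^{\srd}_{0,n}(D)\triangleq\frac{F_{n+1}}{n+1}.
\end{equation}

\subsection{Asymptotic Limits}

The two quantities to be compared are
\begin{align}
R^{\srd}(D)&\triangleq\lim_{n\to\infty}R^{\srd}_{0,n}(D),\label{eq:R}\\
\widehat R^{\srd}(D)&\triangleq\inf\,\lim_{n\to\infty}\frac{1}{n+1}I(\bx^n;\by^n).\label{eq:Rhat}
\end{align}
The infimum in \eqref{eq:Rhat} ranges over the feasible policies of infinite length for which the limit exists. We do not assume that the limit in \eqref{eq:R} exists.

\section{Prior Work and Standard Facts}\label{sec:prior}

\subsection{The Proof by Semidefinite Programming}

For $\Sigma_{\bw}\succ0$, the stationary program of \cite{tkpm,tanaka} is
\begin{align}
V(D)\triangleq\min_{P,Q\succ0}\ &\tfrac12\log\det\Sigma_{\bw}-\tfrac12\log\det Q\label{eq:sdp}\\
\text{s.t. }\ &P\preceq APA\T+\Sigma_{\bw},\quad\trace(P)\le D,\nonumber\\
&\begin{bmatrix}P-Q&PA\T\\ AP&APA\T+\Sigma_{\bw}\end{bmatrix}\succeq0.\nonumber
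\end{align}
The proof in \cite{stt} starts from the optimality of linear Gaussian policies. It realizes an optimal policy as a sensor with nonsingular noise followed by a Kalman filter \cite[Lemmas 1--3]{stt}, and rewrites $F_N$ as a program in the error covariances. Averaging these covariances gives a lower bound by a perturbed stationary program \cite[Lemma 4]{stt}. The perturbation is then sent to zero, and the identity $\widehat R^{\srd}(D)=V(D)$ is taken from \cite{tkpm}. Our proof of the theorem uses none of these steps.

\subsection{Standard Facts}

Besides the chain rule and data processing \cite{cover}, we use three elementary facts.
\begin{itemize}
\item[(F1)] Suppose that $\ba$ is a function of $(\bx,\bo)$, and that $\bb$ is a function of $\ba$ and of a seed independent of $(\bx,\bo)$. Then
\[
I(\bx;\bb|\bo)\le I(\bx,\bo;\bb)=I(\ba;\bb).
\]
\item[(F2)] If $\bz\sim\cN(0,\Sigma)$ is independent of $\bs$, where $\Sigma\succ0$ and $\E\|\bs\|^2<\infty$, then
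\[
I(\bs;\bs-\bz)\le\tfrac12\|\Sigma^{-1}\|\,\E\|\bs\|^2.
\]
To see this, put $K=\E\bs\bs\T$. Gaussian laws maximize entropy for a given covariance, so $h(\bs-\bz)-h(\bz)\le\frac12\log\det(I_p+\Sigma^{-1}K)\le\frac12\trace(\Sigma^{-1}K)$.
\item[(F3)] (Fekete's lemma \cite{fekete}.) If $0\le a_N<\infty$ and $a_{M+N}\le a_M+a_N$ for all $M,N\ge1$, then $a_N/N$ converges to $\inf_N a_N/N$.
\end{itemize}

\section{Main Results}\label{sec:main}

We show the following, in this order.
\begin{itemize}
\item[(i)] Any two feasible policies of finite length can be run one after the other at a bounded extra cost.
\item[(ii)] Consequently, $R^{\srd}(D)=\widehat R^{\srd}(D)$.
\item[(iii)] If $\Sigma_{\bw}\succ0$, the common value is $V(D)$.
\end{itemize}

\subsection{Restarting the Source}

Define the constant
\begin{equation}\label{eq:c}
c\triangleq\tfrac12\|\Sigma_{\bx_0}^{-1}\|\left(\|A\|^2D+\trace(\Sigma_{\bw})\right).
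\end{equation}

\begin{lemma}\label{lem:restart}
Let $\gamma$ and $\tilde\gamma$ be feasible policies of finite lengths $M$ and $N$. Then $\gamma$ can be extended to a feasible policy of length $M+N$ whose cost is at most $J(\gamma)+J(\tilde\gamma)+c$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:restart}.
\end{proof}

The extension forms $\bu=\bx_M-\bz$, where $\bz$ is an independent copy of $\bx_0$. Subtracting the free response $A^j\bu$ from $\bx_{M+j}$ leaves an exact copy of the source, to which $\tilde\gamma$ can be applied. Revealing $\bu$ is cheap, however large $\bx_M$ may be, because $\gamma$ has already located $\bx_M$ up to a bounded MSE.

\subsection{Interchange of Limit and Infimum}

\begin{theorem}\label{thm:main}
The limit \eqref{eq:R} exists and is finite, the infimum \eqref{eq:Rhat} is attained, and
\[
R^{\srd}(D)=\widehat R^{\srd}(D).
\]
\end{theorem}
\begin{proof}
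See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The proofs of Lemma~\ref{lem:restart} and Theorem~\ref{thm:main} do not use that $\bw_t$ is Gaussian. They hold verbatim for any i.i.d.\ noise that is independent of $\bx_0$ and has mean zero and finite covariance $\Sigma_{\bw}$. They also give the same value if the limit in \eqref{eq:Rhat} is read as $\limsup$ or $\liminf$.
\end{remark}

\subsection{Semidefinite Representation}

With the theorem in hand, it is enough to evaluate $\lim_N F_N/N$, for which bounded errors in $F_N$ do not matter. This recovers the formula of \cite{stt,tkpm,tanaka}.

\begin{corollary}\label{cor:sdp}
If $\Sigma_{\bw}\succ0$, then $R^{\srd}(D)=\widehat R^{\srd}(D)=V(D)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:sdp}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The two asymptotic SRD functions agree because a linear source that is being tracked with bounded error can be restarted at bounded information cost. This depends on the linearity of the dynamics and the translation invariance of the distortion. Gaussian process noise is needed only to express the common value as an SDP.

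\appendices

\section{Proof of Lemma~\ref{lem:restart}}\label{app:restart}

Write $\gamma$ and $\tilde\gamma$ in the form \eqref{eq:seed}, with seeds $\br$ and $\tilde\br$. Let $\bz\sim\cN(0,\Sigma_{\bx_0})$, and take $\bx,\br,\tilde\br,\bz$ to be independent. Generate $\by^{M-1}$ by $\gamma$, and set
\[
\bu\triangleq\bx_M-\bz,\qquad\tilde\bx_j\triangleq\bx_{M+j}-A^j\bu,\quad j\ge0.
\]
Then $\tilde\bx_0=\bz$ and $\tilde\bx_{j+1}=A\tilde\bx_j+\bw_{M+j}$, so $\tilde\bx$ has the same law as $\bx$. Apply $\tilde\gamma$ with seed $\tilde\br$ to $\tilde\bx$, call its output $\tilde\by^{N-1}$, and put
\[
\by_{M+j}\triangleq\tilde\by_j+A^j\bu,\quad0\le j<N.
\]
This extension of $\gamma$ has the form \eqref{eq:seed} with seed $(\br,\tilde\br,\bz)$. It is feasible because $\bx_{M+j}-\by_{M+j}=\tilde\bx_j-\tilde\by_j$.

Its output is a function of $(\by^{M-1},\bu,\tilde\by^{N-1})$. By data processing and the chain rule, its cost is at most
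\[
I(\bx;\by^{M-1})+I(\bx;\bu|\by^{M-1})+I(\bx;\tilde\by^{N-1}|\by^{M-1},\bu).
\]
The first term equals $J(\gamma)$ by \eqref{eq:causal}. Since $\tilde\bx$ is a function of $(\bx,\bu)$, (F1) bounds the third term by $I(\tilde\bx;\tilde\by^{N-1})=J(\tilde\gamma)$. For the second term, let
\[
\bs\triangleq\bx_M-A\by_{M-1}=A(\bx_{M-1}-\by_{M-1})+\bw_{M-1}.
\]
The noise $\bw_{M-1}$ has mean zero and is independent of $\bx_{M-1}-\by_{M-1}$, so $\E\|\bs\|^2\le\|A\|^2D+\trace(\Sigma_{\bw})$. As $\bu=(\bs-\bz)+A\by_{M-1}$, (F1) and (F2) give
\[
I(\bx;\bu|\by^{M-1})=I(\bx;\bs-\bz|\by^{M-1})\le I(\bs;\bs-\bz)\le c.
\]
Adding the three bounds proves the lemma.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The choice $\by_0=\bx_0-\bz$, with an independent $\bz\sim\cN(0,\frac Dp I_p)$, is feasible, so $F_1<\infty$ by (F2). Lemma~\ref{lem:restart} gives $F_{M+N}\le F_M+F_N+c$. Hence (F3) applies to $a_N=F_N+c$, and $F_N/N$ converges to a finite limit $R=R^{\srd}(D)$.

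Every feasible policy of infinite length satisfies $I(\bx^{N-1};\by^{N-1})\ge F_N$ for all $N$. Therefore $\widehat R^{\srd}(D)\ge R$.

For each $k\ge1$, choose a feasible policy $\gamma_k$ of length $k$ with $J(\gamma_k)\le F_k+1$. Use Lemma~\ref{lem:restart} to extend $\gamma_1$ by $\gamma_2$, the result by $\gamma_3$, and so on. No step alters the kernels already chosen, so this defines one feasible policy of infinite length. Its first $k$ blocks have total length $T_k=k(k+1)/2$. If $k\ge2$ and $T_{k-1}<N\le T_k$, the lemma and the monotonicity of \eqref{eq:causal} yield
\[
\frac{F_N}{N}\le\frac{I(\bx^{N-1};\by^{N-1})}{N}\le\frac{1}{T_{k-1}}\sum_{i=1}^k(F_i+1+c).
\]
Since $F_i=iR+o(i)$, the sum is $RT_k+o(k^2)$. Since $T_k/T_{k-1}\to1$, both outer terms tend to $R$ as $N\to\infty$. Thus the limit in \eqref{eq:Rhat} exists for this policy and equals $R$.\qed

\section{Proof of Corollary~\ref{cor:sdp}}\label{app:sdp}

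By Theorem~\ref{thm:main}, it suffices to prove $F_{n+1}=nV(D)+O(1)$. The upper bound uses the classical predictive test channel (see, e.g., \cite{tatikonda,kostina}), started as in Lemma~\ref{lem:restart}. The lower bound averages error covariances as in \cite[Lemma 4]{stt}. It handles arbitrary policies by entropy inequalities, in the spirit of \cite{kostina}.

For $P\succeq0$, put
\[
S(P)\triangleq APA\T+\Sigma_{\bw},\quad G(P)\triangleq P-PA\T S(P)^{-1}AP.
\]
The block constraint in \eqref{eq:sdp} is equivalent to $Q\preceq G(P)$. For $P\succ0$, the two Schur complements of the block matrix with $Q=0$ show that $G(P)\succ0$ and
\begin{equation}\label{eq:schur}
\det G(P)\,\det S(P)=\det P\,\det\Sigma_{\bw}.
\end{equation}
The minimum in \eqref{eq:sdp} is attained. Indeed, allowing $P,Q\succeq0$ makes the constraint set compact. The maximum of $\det Q$ on this set is positive (take $P=\epsilon I_p$ and $Q=G(P)$ with small $\epsilon$), so a maximizer has $P\succeq Q\succ0$.

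\underline{Upper bound}: Let $(P,Q)$ be optimal in \eqref{eq:sdp}. Take independent $\bq\sim\cN(0,S(P)-P)$ and $\be\sim\cN(0,P)$, and put $\bs=\bq+\be$. By \eqref{eq:schur} and $Q\preceq G(P)$,
\[
I(\bs;\bq)=\frac12\log\frac{\det S(P)}{\det P}=\frac12\log\frac{\det\Sigma_{\bw}}{\det G(P)}\le V(D).
\]
Set $\by_0=\bx_0-\bz$ with an independent $\bz\sim\cN(0,P)$. For $t\ge1$, let $\bs_t=\bx_t-A\by_{t-1}$. Using a fresh seed, draw $\bq_t$ from the conditional law of $\bq$ given $\bs=\bs_t$, and set $\by_t=A\by_{t-1}+\bq_t$.

If $\bx_{t-1}-\by_{t-1}\sim\cN(0,P)$, then $\bs_t\sim\cN(0,S(P))$. Hence $(\bs_t,\bq_t)$ has the law of $(\bs,\bq)$, and $\bx_t-\by_t=\bs_t-\bq_t\sim\cN(0,P)$. By induction the policy is feasible. By (F1),
\[
I(\bx;\by_t|\by^{t-1})=I(\bx;\bq_t|\by^{t-1})\le I(\bs_t;\bq_t)\le V(D).
\]
Thus $F_{n+1}\le I(\bx_0;\by_0)+nV(D)$, and $I(\bx_0;\by_0)$ is finite by (F2).

\underline{Lower bound}: Let $n\ge1$, and take any feasible policy of length $n+1$ with finite cost $J$. Define
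\[
\be_t\triangleq\bx_t-\E(\bx_t|\by^t),\qquad P_t\triangleq\E\be_t\be_t\T,
\]
\[
\bd_t\triangleq\bx_{t+1}-A\,\E(\bx_t|\by^t)=A\be_t+\bw_t.
\]
The conditional mean minimizes the second-moment matrix of the error, and $\bw_t$ is independent of $\be_t$. Therefore $\trace(P_t)\le D$ for $t\le n$, and $P_{t+1}\preceq\E\bd_t\bd_t\T=S(P_t)$ for $t<n$. Also $P_0\preceq DI_p\preceq\kappa\Sigma_{\bw}$, where $\kappa\triangleq D\|\Sigma_{\bw}^{-1}\|$. Summing these inequalities shows that $P\triangleq\frac1n\sum_{t<n}P_t$ satisfies
\begin{equation}\label{eq:average}
\trace(P)\le D,\qquad P\preceq APA\T+\alpha\Sigma_{\bw},
\end{equation}
with $\alpha\triangleq1+\kappa/n$.

Let $\bv_t\triangleq\be_t-PA\T S(P)^{-1}\bd_t$. Over $t<n$, the matrices $\E\be_t\be_t\T$, $\E\be_t\bd_t\T$ and $\E\bd_t\bd_t\T$ average to $P$, $PA\T$ and $S(P)$. Hence the covariances of the $\bv_t$ average to $Q\triangleq G(P)$. Moreover, $\bx_t-\bv_t$ is a function of $(\bx_{t+1},\by^t)$. The entropy $h(\bx^n|\by^n)=h(\bx^n)-J$ is finite, and
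\begin{align*}
h(\bx^n|\by^n)&=h(\bx_n|\by^n)+\sum_{t<n}h(\bx_t|\bx_{t+1},\ldots,\bx_n,\by^n)\\
&\stackrel{(a)}{\le}h(\be_n)+\sum_{t<n}h(\bv_t)\\
&\stackrel{(b)}{\le}\tfrac p2\log(2\pi eD)+\tfrac n2\log\det(2\pi eQ).
\end{align*}
In (a) we subtract functions of the conditioning variables and then drop the conditioning. In (b) we use the Gaussian maximum-entropy bound, $P_n\preceq DI_p$, and the concavity of $\log\det$. Since the left side is finite, $P\succeq Q\succ0$. As $h(\bx^n)=h(\bx_0)+nh(\bw_0)$, we obtain
\begin{equation}\label{eq:lower}
J\ge\frac n2\log\frac{\det\Sigma_{\bw}}{\det Q}+\frac12\log\det\frac{\Sigma_{\bx_0}}{D}.
\end{equation}

The pair $(P/\alpha,Q/\alpha)$ is feasible in \eqref{eq:sdp}. The first two constraints follow from \eqref{eq:average}. Its block matrix is $1/\alpha$ times that of $(P,Q)$, plus $\mathrm{diag}(0,(1-1/\alpha)\Sigma_{\bw})$, and so is positive semidefinite. Consequently
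\[
V(D)\le\frac12\log\frac{\det\Sigma_{\bw}}{\det Q}+\frac p2\log\alpha.
\]
Combining this with \eqref{eq:lower} and $n\log\alpha\le\kappa$, and taking the infimum over policies, gives
\[
F_{n+1}\ge nV(D)-\frac{p\kappa}{2}+\frac12\log\det\frac{\Sigma_{\bx_0}}{D}.
\]
The two bounds together prove the corollary.\qed

\end{document}
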